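\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathfrak{F}\{\eta\}}
\newcommand{\nB}[1]{\lVert #1\rVert_B}
\newcommand{\nK}[1]{\lVert #1\rVert_K}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\M}{\operatorname{M}}

\title{Universal deconvolution of distribution functions\\ by Neumann sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model $Y=X+\eps$ with a known error distribution, Kaiser approximates the distribution function $F_X$ by a Neumann sum, built from $F_Y$, $F_\eps$ and an auxiliary measure $\eta$. He proves its convergence when both variables are bounded below and the error lives on a lattice. We determine all error distributions for which one measure $\eta$ recovers every $F_X$ at all its continuity points. They are those whose characteristic function vanishes only on a null set. For every error that is bounded below, one may take the law of $Z-\eps$, with $Z$ standard normal. The normal term cannot be dropped: without it, the sum diverges for a generic error density on $[0,1]$ and a suitable target. For errors without a singular continuous part, we also give a necessary and sufficient condition for convergence that is uniform over the real line and over all targets, including those with jumps.
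\end{abstract}

\section{Introduction}

Suppose that a random variable $X$, the target, is observed only through $Y=X+\eps$, where the error $\eps$ is independent of $X$ and has a known law $\mu_\eps$. The distribution function (d.f.) of $Y$ is then
\[
F_Y(\xi)=\int_\R F_X(\xi-z)\,\mu_\eps(dz)\qquad(\xi\in\R),
\]
and deconvolution means solving this equation for $F_X$. Kaiser \cite{K1} convolves it with a finite complex measure $\eta$, rewrites it as an equation of the second kind, and iterates. The result is the \emph{deconvolution function}
\begin{equation}\label{neumann}
\FF(\cdot,m):=F_Y*\eta*\sum_{\ell=0}^m(\delta_0-\eta*\mu_\eps)^{*\ell}\qquad(m\in\N_0),
\end{equation}
where $\delta_x$ is the unit mass at $x$. This Neumann sum involves only convolutions, and replacing $F_Y$ by an empirical d.f.\ estimates it without bias.

All inversion theorems in \cite{K1} restrict both variables. The error is right-lateral, that is, bounded below. In the corollaries to Theorem 3.1 there, the target lives on a known increasing sequence. Other targets are admitted only if the error lives on a lattice. In that case, Theorem 3.2 and Corollary 3.2.1 represent $F_X$ by a series, under a summability condition on the left tail of $X$. That series can diverge for a Laplace target and a Bernoulli error \cite[Example 3.2]{K1}. Theorem 4.1 and Corollary 4.1.1 identify the series as the limit of \eqref{neumann}, with $\eta$ a point mass, provided that $X$ is right-lateral too. The behaviour of \eqref{neumann} in general, and its dependence on $\eta$, is named as the main open question in \cite[\S6]{K1}.

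Iterations of this kind go back to van Cittert \cite{vC}, for $\eta=\delta_0$, and to Landweber \cite{La}, whose method corresponds to the \emph{conjugate} of $\mu_\eps$, the law of $-\eps$. Strand \cite{St} inserted a further operator to shape the spectral response. Closest to our work are \cite{Lz} and \cite{K2}. For the conjugate measure, L\'aszl\'o \cite[Theorem 8 and Remark 15]{Lz} proved that every target law is recovered as a tempered distribution, if the characteristic function (c.f.) of the error satisfies
\begin{equation}\label{N}
\lambda\{t\in\R:\Phi_\eps(t)=0\}=0,\tag{N}
\end{equation}
where $\lambda$ is Lebesgue measure. As the approximations are signed measures, this does not give convergence of d.fs. His Theorem 17, on the probability of a given set, assumes bounded convergence for all degenerate targets. Kaiser \cite{K2} studies the d.f.\ of the symmetrized sum in various setups by Fourier methods.

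Among approaches that divide by $\Phi_\eps$, Devroye \cite{De} estimates every density consistently under \eqref{N}. Optimal rates for smooth targets are found in \cite{DGJ} and, in the presence of zeros, in \cite{BG}. Recently, Mynbaev, Martins-Filho and Brown \cite{MMB} estimated an arbitrary $F_X$ at its continuity points, as well as prescribed jumps, when $\Phi_\eps$ has no zeros.

We remove all assumptions on the target from the convergence theorem of \cite{K1}, and find the exact assumption on the error. In \S\ref{secpoint} we prove that \eqref{N} is necessary and sufficient for the existence of one measure $\eta$ for which \eqref{neumann} recovers every $F_X$ at every continuity point. Every right-lateral error qualifies, with an explicit $\eta$. In \S\ref{secunif} we turn to uniform convergence for all targets, jumps included. It requires
\begin{equation}\label{U}
\lim_{r\downarrow0}\ \sup_{T>0}\ \frac1T\,\lambda\{0\le t\le T:|\Phi_\eps(t)|\le r\}=0,\tag{U}
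\end{equation}
and this condition is also sufficient if $\mu_\eps$ has no singular continuous part. In \S\ref{secdiv} we show that the conjugate measure, the general choice proposed in \cite{K1,K2,Lz}, fails for a generic error density on $[0,1]$. The formula \eqref{neumann} remains free of integral transforms, but our proofs and the general constructions of $\eta$ use them.

\section{Notation and preliminaries}

Let $B$ be the algebra of all functions $g(t)=\int e^{itx}\nu_g(dx)$, with $\nu_g$ a finite complex measure on $\R$. The transform of a given measure $\nu$ is written $\Phi_\nu$, and $\hat f(t):=\int e^{itx}f(x)\,dx$ for $f\in L^1(\R)$. For $g\in B$ we put $F_g(\xi):=\nu_g((-\infty,\xi])$, $\nB g:=|\nu_g|(\R)$ and $\nK g:=\sup|F_g|$. Then
\begin{equation}\label{norms}
\nK g\le\nB g,\qquad \nK{gh}\le\nB g\nK h\qquad(g,h\in B).
\end{equation}
We write $F^*(\xi):=\frac12(F(\xi)+F(\xi-))$. Since $F_g$ is right-continuous with countably many jumps, $\sup|F_g^*-H|=\sup|F_g-H|$ for every continuous $H$. With the mean value $\M(g):=\lim_{T\to\infty}(2T)^{-1}\int_{-T}^Tg$, the atoms are given by $\nu_g(\{x\})=\M(e^{-ix\cdot}g)$. The upper density of a Borel set $S$ is $\dens S:=\limsup_{T\to\infty}(2T)^{-1}\lambda(S\cap[-T,T])$.

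Given $\eta$, we always write $\rho:=1-\Phi_\eta\Phi_\eps$. The sum \eqref{neumann} telescopes, so that
\begin{equation}\label{bias}
F_X(\xi)-\FF(\xi,m-1)=\int_\R F_{\rho^m}(\xi-x)\,F_X(dx)\qquad(m\in\N).
\end{equation}
We call $\eta$ \emph{universal} if, for every target, $\FF(\xi,m)\to F_X^*(\xi)$ at every $\xi\in\R$, and the convergence is uniform whenever $F_X$ is continuous.

The Dirichlet means from the classical inversion formula \cite{GP} are
\[
D_Tg(\xi):=\int_\R H_T(\xi-x)\,\nu_g(dx),\qquad H_T(x):=\frac12+\frac1\pi\int_0^T\frac{\sin tx}{t}\,dt .
\]
For $y>0$ we have $\pi^{-1}|\int_y^\infty u^{-1}\sin u\,du|\le\min\{\frac12,\frac2{\pi y}\}\le\frac2{1+y}$. Hence
\begin{equation}\label{dirichlet}
|F_g^*(\xi)-D_Tg(\xi)|\le\int_{x\ne\xi}\frac{2}{1+T|\xi-x|}\,|\nu_g|(dx).
\end{equation}
So $D_Tg\to F_g^*$ pointwise as $T\to\infty$, and uniformly if $\nu_g$ has no atoms. For even $g$,
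\begin{equation}\label{even}
D_Tg(\xi)=\frac{g(0)}2+\frac1\pi\int_0^Tg(t)\frac{\sin t\xi}{t}\,dt,
\end{equation}
as one sees by applying Fubini's theorem to $D_Tg-D_Sg$ and letting $S\downarrow0$.

The triangle $\Delta_T(t):=\max\{1-|t|/T,0\}$ is a c.f. For $0<a<b$, the trapezoid $v_{a,b}:=(b\Delta_b-a\Delta_a)/(b-a)\in B$ equals one on $[-a,a]$ and zero outside $(-b,b)$. We put $v_a:=v_{a,2a}$, so that $\nB{v_a}\le3$. The following lemma is Wiener's localization argument (cf.\ \cite[\S2.6]{Ru}). It spares us all moment conditions.

\begin{lemma}\label{local}
If $g\in B$ and $g(0)=0$, there is $0<a\le\frac12$ with $\nB{v_ag^m}\le3\cdot2^{-m}$ for all $m\in\N$.
\end{lemma}

\begin{proof}
Let $V\in L^1(\R)$ satisfy $\hat V=v_1$. Since $\nu_g(\R)=0$, we have $\nB{v_ag}\le\int\lVert V(\cdot-ax)-V\rVert_1|\nu_g|(dx)$, which tends to zero with $a$. Choose $a$ such that $\nB{v_{2a}g}\le\frac12$, and use $v_ag^m=v_a(v_{2a}g)^m$.
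\end{proof}

We also need two classical results. The first is the theorem of Wiener and Pitt \cite{WP}: if $g\in B$, $\inf|g|>0$ and $\nu_g$ has no singular continuous part, then $1/g\in B$. The measures without such a part form an algebra under convolution. The second is Jensen's inequality for bounded analytic functions in the upper half-plane \cite[Ch.~II, \S4]{Ga}. For a non-zero measure $\nu\ge0$ on $[0,\infty)$ with mass at most one, it reads
\begin{equation}\label{jensen}
\frac1\pi\int_\R\frac{\bigl|\log|\Phi_\nu(t)|\bigr|}{1+(t-s)^2}\,dt\le\bigl|\log|\Phi_\nu(s+i)|\bigr|\qquad(s\in\R).
\end{equation}
The right side is finite at $s=0$, since $\Phi_\nu(i)=\int e^{-x}\nu(dx)>0$.

\section{Deconvolution of an arbitrary target}\label{secpoint}

Our plan is to make $\Phi_\eta$ decay so fast that $1-\rho^m$ is close to the indicator of an interval, however irregular $\Phi_\eps$ may be. The Neumann sum then inherits the convergence of the Dirichlet means.

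\begin{lemma}[equiconvergence]\label{equi}
Suppose that $\rho$ is even, $\rho(0)=0$, and $0\le\rho<1$ almost everywhere. Assume that, for some sequence $T_m\to\infty$,
\[
E_m:=\int_1^{T_m}\rho(t)^m\,\frac{dt}t+\int_{T_m}^\infty(1-\rho(t)^m)\,\frac{dt}t\longrightarrow0 .
\]
Then $\FF(\xi,m-1)-D_{T_m}\Phi_X(\xi)\to0$, uniformly in $\xi$ and in the target. In particular, $\eta$ is universal.
\end{lemma}

\begin{proof}
Take $a$ from Lemma \ref{local}, applied to $\rho$, and put $g_m:=1-(1-v_a)\rho^m$. This function equals one on $[-a,a]$ and $1-\rho^m$ outside $[-1,1]$, and $|1-g_m|\le\rho^m$. By \eqref{even}, for $T\ge T_m\ge1$,
\[
\sup|D_Tg_m-H_{T_m}|\le\int_a^1\rho(t)^m\,\frac{dt}t+E_m=:e_m,
\]
and $e_m\to0$ by dominated convergence. Letting $T\to\infty$ gives $\sup|F_{g_m}-H_{T_m}|\le e_m$. As $g_m-(1-\rho^m)=v_a\rho^m$, we obtain $\sup|F_{1-\rho^m}-H_{T_m}|\le e_m+3\cdot2^{-m}$. Convolution with the law of $X$ proves the first claim, by \eqref{bias}. The second follows from \eqref{dirichlet}.
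\end{proof}

\subsection{An arbitrary noise}

\begin{theorem}[universal deconvolution]\label{main}
For every error distribution, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{N} holds.
\item[(ii)] There is a universal probability measure $\eta$.
\item[(iii)] There is a finite complex measure $\eta$ such that $\FF(0,m)\to F_X(0)$ for every absolutely continuous target.
\end{enumerate}
Moreover, every $\eta$ as in (iii) satisfies $|\rho|\le1$.
\end{theorem}

Condition \eqref{N} is stronger than identifiability, which already holds if the zero set of $\Phi_\eps$ has no interior. For example, the c.f.\ $\Delta_1^2$ has the density $2(x-\sin x)/(\pi x^3)\ge c/(1+x^2)$. It therefore remains a c.f.\ when we add a small multiple of an even Schwartz function $h\ge0$ with $h(0)=0$. Let the other zeros of $h$ be $\pm Q$, where $Q\subset[2,3]$ is a Cantor set of positive measure. Then $F_Y$ determines $F_X$, but no choice of $\eta$ recovers all targets.

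\begin{proof}[Proof of Theorem \ref{main}]
Assume (i). Put $t_k:=\sqrt k$ and $m_1:=1$. For $k=2,3,\dots$ in turn, put $c_k:=2^{-k}/(t_km_{k-1})$ and choose an integer $m_k>m_{k-1}$ with
\[
\int_0^{t_k}\bigl(1-c_k|\Phi_\eps|^2\Delta_{t_k}\bigr)^{m_k}dt\le2^{-k}.
\]
This is possible by \eqref{N} and dominated convergence. With $c_1:=1-\sum_{k\ge2}c_k>0$, the mixture $\psi:=\sum_{k\ge1}c_k\Delta_{t_k}$ is a strictly positive c.f., of P\'olya's type. Let $\eta$ be the probability measure with c.f.\ $\psi\overline{\Phi_\eps}$. Then $\rho=1-\psi|\Phi_\eps|^2$ is even, $\rho(0)=0$, and $0\le\rho<1$ almost everywhere.

For $k\ge2$ and $m_k\le m<m_{k+1}$, set $T_m:=t_k$. On $[t_{k+1},\infty)$ we have $1-\rho^m\le m\psi\le m_{k+1}\sum_{j\ge k+2}c_j\Delta_{t_j}$. The integral of the last expression over $[0,\infty)$ is at most $\sum_{j\ge k+2}2^{-j}$. Therefore
\begin{equation}\label{L1}
\int_0^{T_m}\rho^m\,dt+\int_{T_m}^\infty(1-\rho^m)\,dt\le2^{-k}+(t_{k+1}-t_k)+2^{-k-1}\longrightarrow0 .
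\end{equation}
The left side dominates $E_m$, so Lemma \ref{equi} gives (ii). Clearly (ii) implies (iii).

Assume (iii). By \eqref{bias} and linearity, $\int F_{\rho^m}f\,dx\to0$ for all $f\in L^1(\R)$. The uniform boundedness principle and right-continuity give $C:=\sup_m\nK{\rho^m}<\infty$. For $\chi\in C_c^\infty(\R)$ and $g\in B$, Fubini's theorem and integration by parts yield
\begin{equation}\label{parseval}
\int\chi g\,dt=\int\hat\chi\,d\nu_g=-\int(\hat\chi)'F_g\,dx .
\end{equation}
In particular, $\int\chi\rho^m\,dt\to0$.

Suppose that $|\rho|\le1$ fails. Then $|\rho|\ge r>1$ on a bounded open interval $I$. Choose a non-zero smooth $h\ge0$ supported in $I$, and $\chi\in C_c^\infty(\R)$ equal to one on $I$. The function $u:=h\overline\rho$ is the transform of an integrable function, so the spectral radius formula in $L^1(\R)$ gives $\nB{u^m}^{1/m}\to\max|u|$. By \eqref{parseval} and \eqref{norms},
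\[
\int(h|\rho|^2)^m\,dt=\int\chi u^m\rho^m\,dt\le C\,\lVert(\hat\chi)'\rVert_1\nB{u^m}.
\]
Taking $m$-th roots, we get $\max h|\rho|^2\le\max h|\rho|$, which contradicts $r>1$.

Thus $|\rho|\le1$, and by density $\int f\rho^m\,dt\to0$ for all $f\in L^1(\R)$. Let $f$ be the indicator of $\{|t|\le T:\Phi_\eps(t)=0\}$. Since $\rho=1$ on this set, it is a null set for every $T$. This is (i).
\end{proof}

The measure just constructed also recovers densities. By \eqref{L1}, the function $\FF(\cdot,m-1)$ has a continuous derivative, whose uniform distance from $(2\pi)^{-1}\int_{-T_m}^{T_m}e^{-it\xi}\Phi_X(t)\,dt$ tends to zero. So the derivative converges to a density of $X$ wherever its Fourier integral does.

\subsection{A unilateral noise}

For the right-lateral errors considered in \cite{K1}, no recursive construction is needed.

\begin{theorem}[unilateral errors]\label{onesided}
Suppose that $\eps$ is bounded below or bounded above or, more generally, that
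\begin{equation}\label{logint}
\int_\R\frac{\bigl|\log|\Phi_\eps(t)|\bigr|}{1+t^2}\,dt<\infty .
\end{equation}
Then the law $\eta$ of $Z-\eps$ is universal, where $Z$ is standard normal and independent of $\eps$.
\end{theorem}

In comparison with \cite[Corollaries 3.2.1 and 4.1.1]{K1}, the error needs neither a lattice nor an atom, and there is no condition on the target.

\begin{proof}[Proof of Theorem \ref{onesided}]
Shifts and reflections of $\eps$ preserve $|\Phi_\eps|$, so \eqref{jensen} gives \eqref{logint} for every unilateral error. With $L:=-\log|\Phi_\eps|^2\ge0$, which is finite almost everywhere, we have $\rho(t)=1-e^{-L(t)-t^2/2}$. We verify the condition of Lemma \ref{equi} for $T=T_m:=\sqrt{2\log m}$ and large $m$.

For $t\ge T$ we have $1-\rho(t)^m\le me^{-t^2/2}\le e^{-T(t-T)}$, so this range contributes at most $T^{-2}$ to $E_m$. The range $T-\sqrt T\le t\le T$ contributes $O(T^{-1/2})$. For $1\le t\le T-\sqrt T$, put $u:=(T^2-t^2)/2\ge T^{3/2}/2$. Since $y\exp(-e^y)\le1$ for all real $y$,
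\[
u\rho^m\le\bigl((u-L)+L\bigr)\exp(-e^{u-L})\le1+L .
\]
Using $t^{-1}\le Tt^{-2}$, we bound the contribution of this range by $2T^{-1/2}\int_1^\infty(1+L(t))t^{-2}dt$. Hence $E_m=O(T^{-1/2})$.
\end{proof}

\section{Uniform deconvolution}\label{secunif}

For lattice errors, the formulae of \cite{K1} return $F_X(\xi)$ itself at a jump. We now ask when this can be achieved uniformly in $\xi$. By \eqref{bias},
\begin{equation}\label{worst}
\sup_{F_X}\ \sup_{\xi\in\R}|\FF(\xi,m-1)-F_X(\xi)|=\nK{\rho^m},
\end{equation}
and the outer supremum is attained for $X=0$. So uniform convergence for each target is automatically uniform over all targets.

\begin{theorem}[uniform deconvolution]\label{unif}
If \eqref{worst} tends to zero for some finite complex measure $\eta$, then \eqref{U} holds. Conversely, if \eqref{U} holds and $\mu_\eps$ has no singular continuous part, then \eqref{worst} tends to zero for some finite signed measure $\eta$.
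\end{theorem}

The theorem settles the question for all discrete errors, even those with dense or bilateral sets of atoms. It allows $\Phi_\eps$ to have zeros, in which case $\mu_\eps$ has no inverse among the finite measures.

Since $|\Phi_\eps|$ is even and exceeds $\frac12$ near the origin, a separate consideration of small, moderate and large $T$ shows that \eqref{U} is equivalent to \eqref{N} together with
\begin{equation}\label{D}
\lim_{r\downarrow0}\dens\{|\Phi_\eps|\le r\}=0 .
\end{equation}

We prepare the converse with two lemmas. Write $\Phi_\eps=\Phi_d+\Phi_{ac}$, where $\Phi_{ac}$ vanishes at infinity and $\Phi_d(t)=p_0+\sum_{j\ge1}p_je^{itx_j}$, with $p_j\ge0$ and $x_j\ne0$. If there are only finitely many atoms, the list is filled up with points of mass zero. For $n\in\N$, put
\[
N:=2^n,\qquad \theta(t):=(tx_1,\dots,tx_n),\qquad w_n(y):=\frac{N}{|\sin(Ny/2)|}.
\]
The conditions $\sin(N\theta_j/2)\ne0$, for $j\le n$, cut the torus $(\R/2\pi\Z)^n$ into open cubes of side $2\pi/N$. Let $\mathcal G_n$ consist of all functions $b=\beta\circ\theta$, where $\beta$ maps the torus to $[0,\frac12]$, is the sum of an absolutely convergent Fourier series, and is smooth on each cube, with
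\begin{equation}\label{class}
|\partial_J\beta|\le\beta\prod_{j\in J}w_n(\theta_j)\qquad(J\subseteq\{1,\dots,n\}).
\end{equation}
Here $\partial_J$ differentiates once in each variable $\theta_j$ with $j\in J$. The class $\mathcal G_n\subset B$ is convex and contains zero. Also $\mathcal G_n\subseteq\mathcal G_{n+1}$, because $w_n\le w_{n+1}$.

The first lemma controls the high frequencies of $(1-b)^m$ for all $m$ at once. It is proved in Appendix \ref{app}.

\begin{lemma}[high frequencies]\label{tail}
For each $n\in\N$ there is $S_n$ such that, for all $b\in\mathcal G_n$ and $m\in\N$, the function $g:=(1-b)^m$ satisfies
\[
\sup|F_g^*-D_Tg|\le2\M(g)+\frac1n\qquad(T\ge S_n).
\]
\end{lemma}

The second lemma supplies members of $\mathcal G_n$ that are positive at most frequencies and can be divided by $\Phi_\eps$ far from the origin.

\begin{lemma}[building blocks]\label{blocks}
Assume \eqref{D}, and that $\mu_\eps$ has no singular continuous part. Then there are even functions $b_n\in\mathcal G_n$ and numbers $R_n\ge3$ and $z_n\to0$ such that
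\begin{enumerate}
\item[(a)] $b_n(1-v_{k-1,k})\in\Phi_\eps B$ for all $k\ge R_n$;
\item[(b)] for each $0<c\le1$, we have $\M((1-cb_n)^m)\le z_n$ for all sufficiently large $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_n:=4\pi/N+2\sum_{j>n}p_j$, so that $r_n\to0$. Call a cube good if it contains a point $\theta(s)$ with $|\Phi_d(s)|>3r_n$. Let $\beta_n:=\frac12\prod_{j\le n}\sin^2(N\theta_j/2)$ on the good cubes, and $\beta_n:=0$ elsewhere. This is a finite sum of products of periodic $C^1$-functions of one variable, so its Fourier series converges absolutely. It satisfies \eqref{class}, and it is even because $|\Phi_d|$ is. We put $b_n:=\beta_n\circ\theta$.

Choose a smooth function $\gamma$ from the torus to $[0,1]$ that equals one on the good cubes and vanishes at distance $2\pi/N$ or more from them, in the maximum metric. If $\gamma(\theta(t))\ne0$, there is $s$ with $|\Phi_d(s)|>3r_n$ and $|e^{itx_j}-e^{isx_j}|\le4\pi/N$ for $j\le n$. Then $|\Phi_d(t)-\Phi_d(s)|\le r_n$, and so $|\Phi_d(t)|>2r_n$. Take $R_n\ge3$ such that $|\Phi_{ac}(t)|\le r_n$ for $|t|\ge R_n-2$. For $k\ge R_n$, the function
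\[
q:=|\Phi_\eps|^2+1-(\gamma\circ\theta)(1-v_{k-2,k-1})\in B
\]
is then at least $\min\{1,r_n^2\}$, and $\nu_q$ has no singular continuous part. By the theorem of Wiener and Pitt, $1/q\in B$. Wherever $h:=b_n(1-v_{k-1,k})$ is non-zero, $q=|\Phi_\eps|^2$. Hence $h=\Phi_\eps\cdot\overline{\Phi_\eps}h/q$, which proves (a).

Let $0<y<1$. If $|\Phi_d(t)|>3r_n$ and $|\sin(Ntx_j/2)|\ge y$ for all $j\le n$, then $b_n(t)\ge y^{2n}/2$. The first condition fails on a set of upper density at most $\dens\{|\Phi_\eps|\le4r_n\}$, and the second on a set of upper density at most $ny$. Letting $m\to\infty$ and then $y\downarrow0$, we obtain (b) with $z_n:=\dens\{|\Phi_\eps|\le4r_n\}+1/n$. By \eqref{D}, $z_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unif}]
Suppose first that $\nK{\rho^m}\to0$. Theorem \ref{main} gives \eqref{N} and $|\rho|\le1$. For $0<s<1$, consider the uniformly convergent series
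\[
g_s:=\frac{1-s}{1-s\rho}=(1-s)\sum_{m=0}^\infty s^m\rho^m .
\]
Since $|\M(\rho^m)|=|\nu_{\rho^m}(\{0\})|\le2\nK{\rho^m}\to0$, we have $\M(g_s)\to0$ as $s\uparrow1$. Moreover, $\Re g_s\ge(1-s)^2|1-s\rho|^{-2}$. This is positive everywhere, and at least $\frac14$ where $|1-\rho|\le1-s$. Hence $\dens\{|1-\rho|\le1-s\}\le4|\M(g_s)|\to0$. As $|1-\rho|\le\nB{\Phi_\eta}|\Phi_\eps|$, we obtain \eqref{D}, and therefore \eqref{U}.

For the converse, fix $0<a\le\frac12$ such that $\Phi_\eps$ has no zero in $[-4a,4a]$. Then $v_a=\Phi_\eps u$, where $u:=\overline{\Phi_\eps}v_a/(|\Phi_\eps|^2+1-v_{2a})$ belongs to $B$ by the theorem of Wiener and Pitt. Choose an integer $k_0\ge3$ and a non-decreasing sequence $(n_k)_{k\ge k_0}$ in $\N$ that tends to infinity so slowly that $k\ge\max\{R_{n_k},S_{n_k}\}$. By Lemma \ref{blocks}(a), there are $u_k\in B$ with
\[
\varphi_k:=|\Phi_\eps|^2\Delta_k+b_{n_k}(1-v_{k-1,k})=\Phi_\eps u_k\qquad(k\ge k_0).
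\]
Start with $m_{k_0-1}:=1$. For $k=k_0,k_0+1,\dots$ in turn, put
\[
c_k:=\frac{2^{-k}}{m_{k-1}8^{m_{k-1}}(1+\nB{u_k})},
\]
and use \eqref{N} and Lemma \ref{blocks}(b) to choose an integer $m_k>m_{k-1}$ with
\begin{equation}\label{choice}
\int_a^k\bigl(1-c_k|\Phi_\eps|^2\Delta_k\bigr)^{m_k}\frac{dt}t\le\frac1k,\qquad
\M\bigl((1-c_kb_{n_k})^{m_k}\bigr)\le z_{n_k}.
\end{equation}
Define $\eta$ by $\Phi_\eta:=u+(1-v_a)\sum_{j\ge k_0}c_ju_j$, the series being convergent in $B$. Then $\rho$ is the limit in $B$ of the even functions
\[
\rho_k:=(1-v_a)\Bigl(1-\sum_{j=k_0}^kc_j\varphi_j\Bigr).
\]
Since $\varphi_j\ge0$ and $\sum_jc_j\nB{\varphi_j}\le\frac14$, we have $0\le\rho_k\le1$, and both $\nB{\rho_k}$ and $\nB\rho$ are at most $8$.

Let $k>k_0$ and $m_{k-1}\le m<m_k$. We estimate $\nK{\rho^m}$ in three parts. First, $\nB{\rho-\rho_k}\le4\cdot2^{-k}m_k^{-1}8^{-m_k}$, and thus
\[
\nB{\rho^m-\rho_k^m}\le m8^{m-1}\nB{\rho-\rho_k}\le2^{-k}.
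\]
Second, $\rho_k$ vanishes on $[-a,a]$, and $\rho_k\le1-c_{k-1}|\Phi_\eps|^2\Delta_{k-1}$. By \eqref{even} and \eqref{choice},
\[
\sup|D_k(\rho_k^m)|\le\frac1\pi\Bigl(\frac1{k-1}+\log\frac k{k-1}\Bigr)\le\frac1{k-1}.
\]
Third, $b:=\sum_{j=k_0}^kc_jb_{n_j}$ is an even member of $\mathcal G_{n_k}$, and $\rho_k^m$ coincides with $g:=(1-b)^m$ for $|t|\ge k$. By \eqref{even}, the operator $D_T-D_k$ gives the same result on these two functions, for each $T>k$. We let $T\to\infty$ and apply Lemma \ref{tail}. Since $b\ge c_{k-1}b_{n_{k-1}}$, we get from \eqref{choice} that
\[
\sup|F^*_{\rho_k^m}-D_k(\rho_k^m)|=\sup|F_g^*-D_kg|\le2z_{n_{k-1}}+\frac1{n_k}.
\]
The sum of these three bounds dominates $\nK{\rho^m}$, and it tends to zero as $m\to\infty$.

Finally, $\rho$ is real and even, so the measure $\eta*\mu_\eps$ is real. Replacing $\eta$ by its real part therefore leaves $\rho$ unchanged.
\end{proof}

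\begin{corollary}[unilateral errors with an atom]
Suppose that $\eps$ is bounded below or bounded above, has at least one atom, and has no singular continuous part. Then there is a finite signed measure $\eta$ such that $\FF(\xi,m)\to F_X(\xi)$, uniformly in $\xi$ and in the target.
\end{corollary}

\begin{proof}
We verify \eqref{U}, for which we may assume $\eps\ge0$. Condition \eqref{N} follows from \eqref{jensen}. The function $s\mapsto\Phi_d(s+i)$ is almost periodic and positive at $s=0$. Hence there are $c,l>0$ such that each interval $I$ of length $l$ contains a point $s$ with $|\Phi_d(s+i)|\ge c$. By \eqref{jensen}, $\int_I\bigl|\log|\Phi_d|\bigr|\,dt\le\pi(1+l^2)|\log c|$ for all these intervals. Markov's inequality gives $\dens\{|\Phi_d|\le r\}=O(1/|\log r|)$ as $r\downarrow0$. Since $\Phi_{ac}$ vanishes at infinity, \eqref{D} follows.
\end{proof}

\begin{example}[lattice errors]
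On a lattice, the conjugate measure of \cite{K2,Lz} is already sufficient. We record the short argument for comparison with \cite{K1}. Let $\eps$ take its values in $z_0+s\Z$, with $s>0$, and assume \eqref{N}. For $\rho=1-|\Phi_\eps|^2$, the function $F_{\rho^m}$ is constant on each interval $[js,(j+1)s)$. At the midpoints it equals $F_{W\rho^m}$, where $W$ is the c.f.\ of the uniform law on $[-s/2,s/2]$. With $a$ from Lemma \ref{local}, formula \eqref{even} yields
\[
\nK{\rho^m}\le\nK{W\rho^m}\le3\cdot2^{-m}+\frac2{\pi s}\int_a^\infty\rho(t)^m\,\frac{dt}{t^2}\longrightarrow0 .
\]
This covers every error in \cite[Corollary 3.2.1]{K1} with an arbitrary target, including the Laplace target for which the series of \cite{K1} diverges.
\end{example}

\section{Divergence for the conjugate measure}\label{secdiv}

The last example and L\'aszl\'o's theorem suggest that the conjugate measure might be universal whenever \eqref{N} holds. This is false, even for bounded errors. Let $\mathcal D$ be the set of probability densities that vanish outside $[0,1]$. It is a complete metric space under the $L^1$-distance.

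\begin{theorem}[generic divergence]\label{div}
For every error density in a dense $G_\delta$-subset of $\mathcal D$, there is a target with density in $\mathcal D$ such that $\sup_m|\FF(1,m)|=\infty$, where $\eta$ is the law of $-\eps$.
\end{theorem}

All these errors fall under Theorem \ref{onesided}. So the normal variable cannot be omitted there.

\begin{proof}[Proof of Theorem \ref{div}]
For $f\in\mathcal D$, put $\rho_f:=1-|\hat f|^2$ and $K_m(f):=\sup_{0<x<1}|F_{\rho_f^m}(x)|$. Each $K_m$ is continuous, so the sets $\mathcal D_C:=\{f:\sup_mK_m(f)\le C\}$, for $C\in\N$, are closed. It suffices to show that they have no interior. Indeed, by Baire's theorem, the complement of their union is then a dense $G_\delta$-set. For $f$ in this set, the functionals $h\mapsto\int_0^1F_{\rho_f^m}(1-x)h(x)\,dx$ on $L^1(0,1)$ have the unbounded norms $K_m(f)$. They are therefore unbounded at some $h$, and by linearity at some probability density. Now \eqref{bias} gives the claim.

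Suppose that $\mathcal D_C$ contains a ball. We may assume that its centre $f_0$ is smooth on $\R$ and positive on $(0,1)$. For smooth $f\in\mathcal D$, formula \eqref{even}, applied to $1-\rho_f^m$, gives $F_{\rho_f^m}(\frac12)=\frac12-\pi^{-1}I_m(f)$, where
\[
I_m(f):=\int_0^\infty\bigl(1-\rho_f(t)^m\bigr)\frac{\sin(t/2)}t\,dt .
\]
So, for all smooth $f$ in the ball,
\begin{equation}\label{contra}
|I_m(f)-I_m(f_0)|\le2\pi C\qquad(m\in\N).
\end{equation}
We will violate this by a small perturbation whose spectrum is correlated with $\sin(t/2)$ over many scales.

Fix a non-zero, real, even $h\in C_c^\infty(-1,1)$ with $\hat h\ge0$. For $R>2$, define
\[
h_1(x):=\int_1^Rh'(rx)\,dr,\qquad h_2(x):=-\int_1^Rh''(rx)\,dr .
\]
These functions are smooth, are supported in $[-1,1]$, and have integral zero. For $u>0$, their transforms are $\hat h_1(u)=-iA_1(u)$ and $\hat h_2(u)=A_2(u)$, where $A_j(u):=\int_{u/R}^uy^{j-1}\hat h(y)\,dy\ge0$. For $2\le u\le R$, the range of this integral contains $[1,2]$. As $\hat h$ is analytic, $A_j(u)$ then lies between two positive constants that do not depend on $R$. Put
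\[
\Psi(u,y):=\bigl(1-\exp\{-A_1(u)^2-A_2(u)^2-2A_1(u)A_2(u)\sin y\}\bigr)\sin y .
\]
Its average over a period in $y$ is
\[
\Psi_0=\frac{e^{-A_1^2-A_2^2}}{2\pi}\int_0^{2\pi}\sinh(2A_1A_2\sin y)\sin y\,dy\ge A_1A_2e^{-A_1^2-A_2^2}.
\]
We can thus fix $R$ so large that $\int_0^\infty\Psi_0(u)\,du/u>2\pi C$.

With $T:=m^{1/4}$, let
\[
g_m(x):=Th_2\bigl(T(x-\tfrac14)\bigr)+Th_1\bigl(T(x-\tfrac34)\bigr),\qquad f_m:=f_0+m^{-1/2}g_m .
\]
For large $m$, the perturbation is supported in $[\frac18,\frac78]$, has integral zero, and is uniformly $O(m^{-1/4})$. Hence $f_m$ is a smooth density in the ball. For $t>0$, we have $|\hat g_m(t)|^2=A_1^2+A_2^2+2A_1A_2\sin(t/2)$, with $A_1$ and $A_2$ evaluated at $t/T$.

For $m\ge2$, the function $q_m(z):=1-(1-|z|^2/m)^m$ vanishes at zero and is $2$-Lipschitz on the disc $|z|\le\sqrt m$. There it differs from $1-e^{-|z|^2}$ by at most $|z|^4/m$. Take $z:=\sqrt m\hat f_0(t)$ and $w:=\hat g_m(t)$. For large $m$, the points $z$, $w$ and $z+w$ lie in the disc, and so
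\[
\bigl|q_m(z+w)-q_m(z)-(1-e^{-|w|^2})\bigr|\le4\min\{|z|,|w|\}+|w|^4/m .
\]
The integral of the right side over $(0,\infty)$ with respect to $dt/t$ tends to zero. For the first term, use $|w|=O(t/T)$ when $t\le\sqrt T$, and $|z|=T^2|\hat f_0(t)|$ with the rapid decay of $\hat f_0$ when $t>\sqrt T$. For the second, use $\int_0^\infty(A_1+A_2)^4du/u<\infty$. Since $q_m(z+w)=1-\rho_{f_m}^m$ and $q_m(z)=1-\rho_{f_0}^m$, we arrive at
\[
I_m(f_m)-I_m(f_0)=\int_0^\infty\Psi(u,Tu/2)\,\frac{du}u+o(1)\longrightarrow\int_0^\infty\Psi_0(u)\,\frac{du}u .
\]
To justify the limit, note that the bound $|\Psi|\le(A_1+A_2)^2$ reduces it to compact subintervals of $(0,\infty)$. There $\Psi(u,y)/u$ is uniformly continuous, so $u$ may be frozen on each period of the second argument. The limit contradicts \eqref{contra}.
\end{proof}

\section{Conclusion and future work}

The Neumann sum \eqref{neumann} can be made to recover every d.f.\ exactly when the zeros of $\Phi_\eps$ form a null set. For unilateral errors, the conjugate measure with a normal smoothing always achieves this, whereas the conjugate alone can fail. For errors without a singular continuous part, uniform recovery of every d.f.\ is possible exactly under \eqref{U}.

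Two questions remain open. We have not decided whether \eqref{U} is sufficient in the presence of a singular continuous part, where the division in Lemma \ref{blocks} is no longer available. Also, our general constructions come without rates of convergence, and we make no claim of numerical or statistical efficiency. Unlike the finite formulae of \cite{K1}, our series do not terminate in general, so their empirical versions are only asymptotically unbiased. It would be useful to know which universal measures balance bias and variance best for a given error.

\appendix
\section{Dirichlet means of quasi-periodic powers}\label{app}

\begin{proof}[Proof of Lemma \ref{tail}]
We dominate all the measures $|\nu_g|$ by a single measure, and then apply \eqref{dirichlet}. The constants $C$ below depend on $n$ only.

Let $b=\beta\circ\theta$ and $f:=(1-\beta)^m$. The Fourier coefficients $(f_\ell)_{\ell\in\Z^n}$ of $f$ are summable, and $\nu_g=\sum_\ell f_\ell\,\delta_{\ell_1x_1+\dots+\ell_nx_n}$. On each cube, $\partial_Jf$ is the sum, over all partitions $\{J_1,\dots,J_r\}$ of $J$, of the terms
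\[
(-1)^rm(m-1)\cdots(m-r+1)(1-\beta)^{m-r}\,\partial_{J_1}\beta\cdots\partial_{J_r}\beta .
\]
Since $0\le\beta\le\frac12$, we have $(m\beta)^r(1-\beta)^{m-r}\le2^r(m\beta)^re^{-m\beta}\le2^rr!$. So \eqref{class} gives
\begin{equation}\label{deriv}
|\partial_Jf|\le C\prod_{j\in J}w_n(\theta_j)\qquad(J\subseteq\{1,\dots,n\}).
\end{equation}

Consider a $2\pi$-periodic function $h$ of one variable that is $C^1$ off the grid $2\pi N^{-1}\Z$, with $|h|\le A$ and $|h'|\le Aw_n$. Its $k$-th Fourier coefficient has modulus at most $CA\kappa(k)$, where
\[
\kappa(k):=\frac{\log(2+|k|)}{1+|k|}.
\]
This is trivial for $|k|\le N$. For $|k|>N$, the points within distance $1/|k|$ of the grid contribute at most $CA/|k|$. On the remaining intervals we integrate by parts, and note that the integral of $w_n$ over them is at most $C\log|k|$.

We apply this estimate to $\theta_1,\dots,\theta_n$ in succession. At step $j$, it is applied to $\partial_J$ of the Fourier coefficient already formed in $\theta_1,\dots,\theta_{j-1}$, for each $J\subseteq\{j+1,\dots,n\}$. Differentiation under the integral is allowed off the grid, because the bound \eqref{deriv} does not involve the variables already integrated. We obtain $|f_\ell|\le C\kappa(\ell_1)\cdots\kappa(\ell_n)$, and hence
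\[
|\nu_g|\le\Lambda:=C\,\Lambda_1*\dots*\Lambda_n,\qquad\Lambda_j:=\sum_{k\in\Z}\kappa(k)\delta_{kx_j}.
\]
The discrete measure $\Lambda$ has infinite mass, but it depends on neither $b$ nor $m$.

For a measure $\sigma\ge0$, define the sequence $[\sigma]$ by $[\sigma](k):=\sigma([k,k+1))$. Then
\[
[\sigma*\tau](k)\le([\sigma]*[\tau])(k)+([\sigma]*[\tau])(k-1).
\]
As $x_j\ne0$, we have $[\Lambda_j]\in\ell^p(\Z)$ for every $p>1$. Young's inequality with $p=2n/(2n-1)$ yields $[\Lambda]\in\ell^2(\Z)$. By dominated convergence, removing finitely many atoms from $\Lambda$ makes this norm as small as we please. By the Cauchy--Schwarz inequality, there is thus a finite set $P\subset\R$ with
\[
\sup_{\xi\in\R}\int_{\R\setminus P}\frac2{1+|\xi-x|}\,\Lambda(dx)\le\frac1{2n}.
\]
Choose $d>0$ such that distinct points of $P$ are more than $2d$ apart. At most one of them lies within distance $d$ of a given $\xi$. Since $g\ge0$, each atom satisfies $|\nu_g(\{x\})|=|\M(e^{-ix\cdot}g)|\le\M(g)$. For $T\ge1$, the estimate \eqref{dirichlet} now gives
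\[
\sup|F_g^*-D_Tg|\le2\M(g)+\frac{2\Lambda(P)}{1+Td}+\frac1{2n}.
\]
It remains to choose $S_n\ge1$ so that the middle term is at most $1/(2n)$ for $T\ge S_n$.
\end{proof}

\end{document}
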